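\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Asymptotic Error Rates for Renewal Process Classification:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewal processes are standard models for event data, and one often has to decide which of several such models produced an observed trajectory. Rong and Solo bounded the Bayes error of this problem from above and below, and found the exact asymptotics of both bounds using Laplace transforms and Blackwell's theorem. We give a short, self-contained proof that needs neither. The key step is that a renewal equation with a positive density becomes a contraction when a small multiple of its own integral is added to it. We also correct a sign in one constant. Finally, we show that the existence of the upper bound constants is not automatic, and that it is necessary as well as sufficient for the theorem.
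\end{abstract}

\section{Introduction}

Spike trains, earthquake catalogues and social media records all consist of event times. Classifying such a record raises a basic question: how fast does the error probability fall as the observation window $[0,T]$ grows?

For two classes, Rong and Solo \cite{RS21} gave a Bhattacharyya upper bound, and Pawlak et al.\ \cite{PPR} studied time-varying Poisson processes. The multi-class renewal problem was treated by Rong and Solo in \cite{RS24}. Their main result, Theorem 4 there, gives the decay rates and leading constants of an upper and a lower bound. Its proof passes through entropy and mutual information bounds, a constrained minimization and an asymptotic inverse Fano theorem. It also needs two Laplace transforms, one of them found by a martingale calculation, and Blackwell's theorem to return to the time domain.

Parts of that route can be shortened with known tools. Kolchinsky and Tracey \cite{KT} bound mixture entropies by Jensen's inequality; see also Haussler and Opper \cite{HO}. Exponential tilting of a defective renewal equation is classical \cite[XI.6]{Feller}. Serfozo \cite[Theorem 2.85]{Serfozo} and Janson \cite[Theorem 5.1]{Janson} expand the mean of a process with regenerative increments, under moment conditions on its maximum over a cycle. However, both the tilting method and this expansion rest on the key renewal theorem, which is equivalent to Blackwell's. So the deep step remains.

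Here we remove that step. The standing assumption of \cite{RS24} makes the inter-event densities positive. If $f$ is a positive density with finite mean and survivor function $S$, then
\[
\int_0^\infty |f-\varepsilon S|<1\quad\text{for all small }\varepsilon>0,
\]
and a renewal equation with kernel $f$ can be rewritten with kernel $f-\varepsilon S$. Convergence follows in a few lines, and this one lemma handles both bounds. Beyond calculus, the whole proof uses only Jensen's inequality, Fubini's theorem and the convergence theorems for integrals. Citations are for credit only.

Two points in the statement of \cite{RS24} need repair. The constant $c_{kj}$ is printed with the wrong sign in its exponent. Also, the listed assumptions do not ensure that the constants $\gamma_{kj}$ and $\alpha_{kj}$ exist. We record their existence as a condition, A3, and prove that the asserted asymptotics are false whenever A3 fails. Thus no valid case of the theorem is lost.

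Section \ref{prel} fixes notation and Section \ref{bd} gives the error bounds. Section \ref{aff} finds the asymptotics of the affinities, and Section \ref{main} states the main theorem. Section \ref{rep}, which the main proof does not use, justifies the two repairs. Section \ref{con} concludes. The proofs are collected in three appendices.

\section{Preliminaries}\label{prel}

We write $\log$ for $\log_2$ and $(f\star g)(T)=\int_0^T f(x)g(T-x)\,dx$. Integrals without limits are over $(0,\infty)$. The relation $f\sim g$ means $f/g\to1$, as $T\to\infty$ unless stated otherwise.

\subsection{Renewal Process Properties}

There are $M\ge2$ classes. In class $k$ the inter-event times $X_1,X_2,\dots$ are independent with density $p_k$ on $(0,\infty)$, survivor function $S_k$ and hazard $h_k=p_k/S_k$. Events occur at $T_r=X_1+\dots+X_r$, and $T_0=0$. As in \cite{RS24}, we assume throughout that $0<h_k(x)<\infty$ for $x>0$, so $p_k$ and $S_k$ are positive. Different classes have different distributions.

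A trajectory with $n\ge0$ events $t_1<\dots<t_n$ in $(0,T]$ has likelihood
\begin{equation}\label{lik}
L_k=S_k(T-t_n)\prod_{r=1}^n p_k(t_r-t_{r-1}),\qquad t_0=0 .
\end{equation}

The density $p_k$ is \emph{regular} if $\int e^{\theta x}p_k(x)\,dx<\infty$ for some $\theta>0$. We use regularity only to know that the mean $\mu_k$ and variance $\sigma_k^2$ are finite.

\subsection{Likelihood Classification}

Class $k$ has prior probability $\pi_k>0$ and posterior probability $w_k=\pi_kL_k/\sum_j\pi_jL_j$. Let $\E_k$ denote expectation in class $k$, and let $\E=\sum_k\pi_k\E_k$. Then $\E[w_kY]=\pi_k\E_k[Y]$ for every nonnegative function $Y$ of the trajectory.

The Bayes rule picks a class $\hat C$ with the largest posterior. Its error rate is
\[
P_e(T)=1-\E\max_k w_k\in(0,1-1/M].
\]

\section{Error Rate Bounds via Affinities}\label{bd}

The Bhattacharyya affinity, the Kullback--Leibler (KL) divergence and the KL affinity are
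\[
R_{kj}(T)=\E_k\sqrt{L_j/L_k},\qquad D_{kj}(T)=\E_k\ln(L_k/L_j),\qquad K_{kj}(T)=e^{-D_{kj}(T)} .
\]
They enter the bounds through
\begin{align*}
\cH_R(T)&=\sum_k\pi_k\log\Big[1+\sum_{j\ne k}\frac{\pi_j}{\pi_k}R_{kj}(T)\Big],\\
\cH_K(T)&=\sum_k\pi_k\log\Big[1+\sum_{j\ne k}\frac{\pi_j}{\pi_k}K_{kj}(T)\Big].
\end{align*}
Fano's function
\[
\psi(u)=-u\log u-(1-u)\log(1-u)+u\log(M-1)
\]
is a continuous increasing bijection from $[0,1-1/M]$ to $[0,\log M]$. Let $\phi$ be its inverse.

\begin{lemma}[Affinity Bounds]\label{bounds}
If every $D_{kj}(T)$ is finite, then
\[
\phi(\cH_K(T))\le P_e(T)\le\tfrac12\cH_R(T).
\]
\end{lemma}

The proof is in Appendix A.

\medskip\noindent\emph{Remark.} The two Jensen steps that introduce the affinities are those of \cite{KT}. The lower bound also contains a standard proof of Fano's inequality. In the upper bound, one use of the arithmetic--geometric mean inequality replaces the passage through the entropy bound of Kovalevskij and of Hellman and Raviv \cite{HR}.

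\section{Asymptotic Affinities for Renewal Processes}\label{aff}

Fix $k\ne j$. We first give a renewal equation for each of $R_{kj}$ and $D_{kj}$, and a limit lemma for such equations. We then apply the lemma twice.

\subsection{Renewal Equations and Their Limits}

In the notation of \cite{RS24}, put
\[
p_{kj}=\sqrt{p_kp_j},\qquad G_{kj}=\sqrt{S_kS_j},\qquad
q_{kj}=p_k\ln\frac{p_k}{p_j},\qquad F_{kj}=S_k\ln\frac{S_k}{S_j}.
\]
The assumptions of \cite{RS24} are the following.

\medskip
\noindent\textbf{A1.} $\liminf_{x\to\infty}h_i(x)>0$ for every class $i$.

\noindent\textbf{A2.} $\int q_{kj}(x)\,dx<\infty$.

\noindent\textbf{A2*.} $\int x\,q_{kj}(x)\,dx<\infty$.

\begin{lemma}[Renewal Equations]\label{eqs}
We have $0\le R_{kj}\le1$ and
\begin{equation}\label{Req}
R_{kj}=G_{kj}+p_{kj}\star R_{kj}.
\end{equation}
Under A2, $D_{kj}$ is bounded on bounded intervals and
\begin{equation}\label{Deq}
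D_{kj}(T)=F_{kj}(T)+\int_0^Tq_{kj}+(p_k\star D_{kj})(T).
\end{equation}
\end{lemma}

\begin{lemma}[Contraction Lemma]\label{key}
Let $f$ be a positive probability density on $(0,\infty)$ with mean $m<\infty$. Let $z$ be bounded and integrable on $[0,\infty)$, with $z(T)\to0$. Suppose $Z$ is measurable, bounded on bounded intervals, and satisfies $Z=z+f\star Z$. Then
\[
Z(T)\to\frac1m\int z .
\]
\end{lemma}

Both proofs are in Appendix B.1.

\medskip\noindent\emph{Remark.} The statement of Lemma \ref{key} is a special case of Smith's key renewal theorem \cite{Smith}; our contribution is its proof. Banach algebra methods in renewal theory \cite{Frenk,Sgibnev} also combine a distribution with its tail, but they invert the result by a Wiener-type lemma. Removing a small part of a kernel to gain a contraction is Doeblin's idea, which Gabriel \cite{Gabriel} applies to the age process when the hazard is bounded above and eventually bounded below. Our kernel may change sign, so no hazard bound is needed. We know of no earlier use of this form of the argument.

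\subsection{$R_{kj}$ Asymptotics}

The constants in \cite[Theorem 2]{RS24} are defined only when the following condition holds. Its second half is hypothesis (b) of that theorem.

\medskip
\noindent\textbf{A3.} There is a number $\gamma_{kj}$ such that
\[
\int e^{\gamma_{kj}x}p_{kj}(x)\,dx=1\quad\text{and}\quad\int xe^{\gamma_{kj}x}p_{kj}(x)\,dx<\infty .
\]

Such a number is unique by monotonicity. It is positive because $\int p_{kj}<\frac12\int(p_k+p_j)=1$.

\begin{theorem}[$R_{kj}$ Asymptotics]\label{Ra}
Under A1 and A3, $R_{kj}(T)\sim\alpha_{kj}e^{-\gamma_{kj}T}$, where
\[
\alpha_{kj}=\frac{\int e^{\gamma_{kj}x}G_{kj}(x)\,dx}{\int xe^{\gamma_{kj}x}p_{kj}(x)\,dx}\in(0,\infty).
\]
\end{theorem}

The proof is in Appendix B.2.

\subsection{$K_{kj}$ Asymptotics}

\begin{theorem}[$K_{kj}$ Asymptotics]\label{Ka}
Let $p_k,p_j$ be regular and assume A2 and A2*. Then $K_{kj}(T)\sim c_{kj}e^{-\rho_{kj}T}$, where $\rho_{kj}=\mu_k^{-1}\int q_{kj}>0$, $c_{kj}=e^{-b_{kj}}$ and
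\[
b_{kj}=\frac1{\mu_k}\Big[\int F_{kj}(x)\,dx-\int xq_{kj}(x)\,dx+\frac{\rho_{kj}}2(\sigma_k^2+\mu_k^2)\Big]\in\mathbb{R}.
\]
\end{theorem}

The proof is in Appendix B.3.

\section{Error Rate Asymptotics for Renewal Processes}\label{main}

We can now state \cite[Theorem 4]{RS24}, with the two repairs. Let $\gamma^*=\min_{k\ne j}\gamma_{kj}$ and $\rho^*=\min_{k\ne j}\rho_{kj}$. Summing over ordered pairs $k\ne j$, put
\[
\alpha^*=\sum_{\gamma_{kj}=\gamma^*}\pi_j\alpha_{kj},\qquad c^*=\sum_{\rho_{kj}=\rho^*}\pi_jc_{kj}.
\]

\begin{theorem}[Error Rate Asymptotics]\label{ab}
Let all the densities be regular, and assume A1, A2 and A2* for all $k\ne j$.
\begin{enumerate}
\item[(a)] For every $T>0$, \ $\phi_T:=\phi(\cH_K(T))\le P_e(T)\le\frac12\cH_R(T)$.
\item[(b)] $K_{kj}(T)\sim c_{kj}e^{-\rho_{kj}T}$ for all $k\ne j$, and
\[
\phi_T\sim\frac{c^*}{\rho^*T}\,e^{-\rho^*T}.
\]
\item[(c)] If the constants $\gamma_{kj},\alpha_{kj}$ exist, that is, if A3 holds for all $k\ne j$, then $R_{kj}(T)\sim\alpha_{kj}e^{-\gamma_{kj}T}$ and
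\[
\cH_R(T)\sim\frac{\alpha^*}{\ln2}\,e^{-\gamma^*T}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix C.

\medskip\noindent\textbf{Gamma and Erlang Mixture Example.} The examples in \cite{RS24} are Gamma densities and finite mixtures of Erlang densities. In both families $p_k(x)\sim C_kx^{\theta_k-1}e^{-\beta_kx}$ as $x\to\infty$, with positive constants. Put $\beta=(\beta_k+\beta_j)/2$. The function $\gamma\mapsto\int e^{\gamma x}p_{kj}(x)\,dx$ is finite and continuous on $[0,\beta)$. It starts below $1$ and tends to infinity as $\gamma\uparrow\beta$. So it equals $1$ at some $\gamma_{kj}<\beta$, where the first moment is also finite. Hence A3 always holds in these families.

\section{Necessity of the Two Repairs}\label{rep}

\subsection{Existence of the Constants}

\begin{lemma}[Converse to Theorem \ref{Ra}]\label{conv}
Assume A1. If $R_{kj}(T)\sim\alpha e^{-\gamma T}$ for some $\alpha,\gamma\in(0,\infty)$, then A3 holds with $\gamma_{kj}=\gamma$.
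\end{lemma}

The proof is in Appendix C.

The other assumptions do not imply A3. Let $p_0$ be the density proportional to $e^{-x}(1+x)^{-2}$, take $0<\delta<1$, and set
\[
p_1=(1-\delta)\mathbf 1_{(0,1]}+\delta p_0,\qquad p_2=(1-\delta)\mathbf 1_{(1,2]}+\delta p_0 .
\]
Both densities are positive and regular. Since $\int_x^\infty p_0\le p_0(x)$, both hazards are at least $1$ for $x>2$, so A1 holds. The functions $q_{12},q_{21}$ are bounded and vanish for $x>2$, so A2 and A2* hold.

Now $\int e^{\gamma x}p_{12}(x)\,dx$ is infinite for $\gamma>1$. For $\gamma\le1$ it is at most $\int e^xp_{12}(x)\,dx=O(\sqrt\delta)$. So for small $\delta$ there is no root $\gamma_{12}$, contrary to the existence claim in \cite[Theorem 2]{RS24}. By Lemma \ref{conv}, $R_{12}$ then has no asymptote of the stated form.

\subsection{The Sign in $c_{kj}$}

Theorem 3 of \cite{RS24} has $e^{b_{kj}}$ in place of $e^{-b_{kj}}$. Its proof arrives at $D_{kj}(T)-\rho_{kj}T\to b_{kj}$, as ours does, but loses the sign in passing to $K_{kj}=e^{-D_{kj}}$.

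The two constants do differ. For $p_k(x)=e^{-x}$ and $p_j(x)=xe^{-x}$ we have $\mu_k=\sigma_k^2=1$ and $q_{kj}(x)=-e^{-x}\ln x$. Integration by parts gives $\int xq_{kj}=\rho_{kj}-1$, so
\[
b_{kj}=1-\int e^{-x}\ln(1+x)\,dx=\int e^{-x}\,[x-\ln(1+x)]\,dx>0 .
\]

\section{Conclusion}\label{con}

We have proved the error rate asymptotics of Rong and Solo in three steps. Jensen's inequality bounds the error by pairwise affinities. Conditioning on the first event gives two renewal equations. A single contraction lemma then gives both limits, with their constants. The hypothesis A3 is exactly what the Bhattacharyya asymptotics require, and the decay of the upper bound when A3 fails is a natural next question.

\appendix

\section{Proof for Section \ref{bd}}

\begin{proof}[Proof of Lemma \ref{bounds}]
Let $v$ be a positive probability vector, which may depend on the trajectory. Its logarithmic loss is
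\[
J(v)=\E\sum_kw_k\log\frac1{v_k}=\sum_k\pi_k\E_k\log\frac1{v_k}.
\]

\emph{Upper bound.} The number $n$ of entries with $v_k>1/4$ is at most $3$. By the arithmetic--geometric mean inequality, the sum of $\log(4v_k)$ over these entries is at most $n\log(4/n)\le2$; the sum is $0$ if $n=0$. The other entries have $\log(4v_k)\le0$. Therefore
\[
\sum_kw_k\log(4v_k)\le2\max_kw_k ,
\]
and taking expectations gives $2P_e\le J(v)$. Choose $v_k$ proportional to $\pi_k\sqrt{L_k}$. By concavity of the logarithm,
\[
2P_e\le\sum_k\pi_k\E_k\log\sum_j\frac{\pi_j}{\pi_k}\sqrt{\frac{L_j}{L_k}}\le\cH_R .
\]

\emph{Lower bound.} Choose $v_k=1-P_e$ for $k=\hat C$ and $v_k=P_e/(M-1)$ otherwise. Then $J(v)=\psi(P_e)$. Also $J(v)\ge J(w)$, because $\sum_kw_k\log(v_k/w_k)\le\log\sum_kv_k=0$. The function $y\mapsto\log\sum_ja_je^{y_j}$ is convex for positive $a_j$, so
\[
\psi(P_e)\ge J(w)=\sum_k\pi_k\E_k\log\sum_j\frac{\pi_j}{\pi_k}e^{-\ln(L_k/L_j)}\ge\cH_K\ge0 .
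\]
Now apply the increasing function $\phi$.
\end{proof}

\section{Proofs for Section \ref{aff}}

We drop the subscript $kj$, except on $p_{kj}$. The inequality $s\ln(s/t)\ge s-t\ge-t$ for $s,t>0$ gives
\begin{equation}\label{neg}
|q|\le q+2p_j,\qquad F\ge-S_j .
\end{equation}

\subsection{Renewal Equations and Their Limits}

\begin{proof}[Proof of Lemma \ref{eqs}]
Jensen's inequality gives $R\le1$. By \eqref{lik},
\[
\Big|\ln\frac{L_k}{L_j}\Big|\le\sum_{r\ge1}\mathbf 1\{T_{r-1}\le T\}\,\Big|\ln\frac{p_k(X_r)}{p_j(X_r)}\Big|-\ln\big(S_k(T)S_j(T)\big).
\]
In class $k$ the event $T_{r-1}\le T$ is independent of $X_r$. Its probability is at most $\E_ke^{T-T_{r-1}}=e^T\eta^{r-1}$, where $\eta=\E_ke^{-X_1}<1$. So the sum has mean at most $e^T(1-\eta)^{-1}\int|q|$, which is finite by A2 and \eqref{neg}. Hence $\E_k|\ln(L_k/L_j)|$ is bounded on bounded intervals.

Now condition on $X_1=x$. If $x>T$, then $L_k/L_j=S_k(T)/S_j(T)$. If $x\le T$, then $L_k/L_j$ is $p_k(x)/p_j(x)$ times the likelihood ratio on $[0,T-x]$ of the process generated by $X_2,X_3,\dots$. That process is an independent copy of the original one. Thus
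\begin{align*}
R(T)&=S_k(T)\sqrt{\frac{S_j(T)}{S_k(T)}}+\int_0^Tp_k(x)\sqrt{\frac{p_j(x)}{p_k(x)}}\,R(T-x)\,dx,\\
D(T)&=S_k(T)\ln\frac{S_k(T)}{S_j(T)}+\int_0^Tp_k(x)\Big[\ln\frac{p_k(x)}{p_j(x)}+D(T-x)\Big]dx .
\end{align*}
These are \eqref{Req} and \eqref{Deq}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
The survivor function of $f$ is $S=1-1\star f$, and $\int S=m$. Convolving $Z-f\star Z=z$ with the constant $1$ gives
\begin{equation}\label{cons}
(S\star Z)(T)=\int_0^Tz .
\end{equation}
So, for every $\varepsilon>0$,
\[
Z=y+g\star Z,\qquad\text{where }\ g=f-\varepsilon S,\quad y(T)=z(T)+\varepsilon\int_0^Tz .
\]
Since $\int g=1-\varepsilon m$ and $|g|=g+2(-g)^+$,
\[
\kappa:=\int|g|=1-\varepsilon\Big[m-2\int\big(S-f/\varepsilon\big)^+\Big].
\]
Because $f>0$, the last integral tends to $0$ as $\varepsilon\downarrow0$, by dominated convergence. Fix $\varepsilon$ with $\kappa<1$.

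We have $\sup_{[0,T]}|Z|\le\sup|y|+\kappa\sup_{[0,T]}|Z|$ for every $T$, so $Z$ is bounded. Put $a=m^{-1}\int z$, and set $Z=0$ on the negative axis. Then
\[
Z(T)-a=\big[y(T)-\varepsilon ma\big]+\int g(x)\big[Z(T-x)-a\big]\,dx ,
\]
and the first bracket tends to $0$. By Fatou's lemma for dominated functions, the finite number $\ell=\limsup_{T\to\infty}|Z(T)-a|$ satisfies $\ell\le\kappa\ell$. Hence $\ell=0$.
\end{proof}

\subsection{$R_{kj}$ Asymptotics}

The use of A1 below follows \cite[Lemma 5]{RS24}.

\begin{proof}[Proof of Theorem \ref{Ra}]
Multiplying \eqref{Req} by $e^{\gamma T}$ gives $Z=z+f\star Z$, where
\begin{equation}\label{tilt}
Z(x)=e^{\gamma x}R(x),\qquad z(x)=e^{\gamma x}G(x),\qquad f(x)=e^{\gamma x}p_{kj}(x).
\end{equation}
By A3, $f$ is a positive density with finite mean. Since $f=\sqrt{h_kh_j}\,z$, A1 bounds $z$ by a multiple of $f$ for large $x$. So the positive continuous function $z$ is integrable. As $G$ decreases, $z(T)\le e^\gamma\int_{T-1}^Tz\to0$, and hence $z$ is also bounded. Lemma \ref{key} gives $e^{\gamma T}R(T)\to\alpha$.
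\end{proof}

\subsection{$K_{kj}$ Asymptotics}

The upper estimate on $F$ derived below is the tail inequality of \cite[Appendix B]{RS24}.

\begin{proof}[Proof of Theorem \ref{Ka}]
The two distributions differ, so $\rho>0$ by Jensen's inequality. Put $Z(T)=D(T)-\rho T$. We have
\[
\int_0^Tp_k(x)(T-x)\,dx=T-\int_0^TS_k\qquad\text{and}\qquad\int(q-\rho S_k)=0 .
\]
So \eqref{Deq} becomes $Z=z+p_k\star Z$, where
\[
z(T)=F(T)+\int_T^\infty(\rho S_k-q).
\]
Jensen's inequality gives
\[
\E_k\Big[\ln\frac{p_j(X_1)}{p_k(X_1)}\,\Big|\,X_1>T\Big]\le\ln\frac{S_j(T)}{S_k(T)},\qquad\text{that is,}\qquad F(T)\le\int_T^\infty q .
\]
Together with $F\ge-S_j$, this yields
\[
|z(T)|\le\int_T^\infty\big(p_j+2|q|+\rho S_k\big).
\]
The last integrand is integrable against $(1+x)\,dx$, by \eqref{neg}, A2, A2* and regularity. So $z$ is bounded, integrable and tends to $0$. By Fubini's theorem,
\[
\int z=\int F+\int x\big(\rho S_k(x)-q(x)\big)\,dx=\mu_kb .
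\]
Lemma \ref{key} gives $D(T)-\rho T\to b$. Therefore $e^{\rho T}K(T)\to e^{-b}$.
\end{proof}

\section{Proofs for Sections \ref{main} and \ref{rep}}

\begin{proof}[Proof of Theorem \ref{ab}]
Lemma \ref{eqs} shows that the divergences are finite, so Lemma \ref{bounds} gives (a). The asymptotics of the affinities are Theorems \ref{Ra} and \ref{Ka}. Since $\ln(1+u)\sim u$ as $u\to0$ and all terms are positive,
\[
(\ln2)\,\cH_K(T)\sim\sum_k\sum_{j\ne k}\pi_jK_{kj}(T)\sim c^*e^{-\rho^*T}.
\]
The same calculation with $R_{kj}$ proves (c).

Finally, $\cH_K(T)\to0$ forces $\phi_T\to0$, so $\lambda_T:=\ln(1/\phi_T)\to\infty$. Since $(\ln2)\,\psi(u)\sim u\ln(1/u)$ as $u\downarrow0$, we get
\[
\phi_T\lambda_T\sim c^*e^{-\rho^*T}.
\]
Taking logarithms gives $\lambda_T-\ln\lambda_T=\rho^*T+O(1)$, so $\lambda_T\sim\rho^*T$. Dividing by $\lambda_T$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{conv}]
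Define $Z,z,f$ by \eqref{tilt} with the given $\gamma$. They are nonnegative, $Z=z+f\star Z$, and $Z$ is bounded with limit $\alpha$. Fatou's lemma gives $\alpha\ge\alpha\int f$, so $f$ is integrable. As in the proof of Theorem \ref{Ra}, A1 now shows that $z$ is integrable and tends to $0$. Dominated convergence then gives $\alpha=\alpha\int f$, so $f$ is a density. Identity \eqref{cons} does not require a finite mean. Applying Fatou's lemma to it gives $\alpha\int xf(x)\,dx=\alpha\int S\le\int z<\infty$.
\end{proof}

\end{document}
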